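\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}

\title{Families of matrices invariant under a single quantum symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Curran and Speicher proved that a self-adjoint family of infinite matrices, whose entries generate a W$^*$-probability space, is invariant under conjugation by all the free orthogonal groups if and only if it is uniformly $R$-cyclic over a subalgebra. We show that these quantum groups can be replaced by a single $n\times n$ matrix over a C$^*$-algebra, acting on each set of $n$ indices in turn. The matrices with this property are exactly the biunitary ones outside five explicit classes. No exchangeability is assumed. A single unit column with self-adjoint entries is also enough, under two nondegeneracy conditions. Finally, we determine which orthogonal matrices can replace the free hyperoctahedral groups.
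\end{abstract}

\maketitle

\section{Introduction}

By Freedman's theorem \cite{fre}, an infinite sequence of random variables whose law is preserved by all rotations of finitely many terms is a mixture of i.i.d.\ centered Gaussian sequences. Far fewer symmetries are needed to force a Gaussian law. P\'olya \cite{pol} showed that if $X,Y$ are i.i.d.\ with finite variance and $(X+Y)/\sqrt2$ has the law of $X$, then $X$ is Gaussian. Lehner \cite{leh} extended this to exchangeable sequences of noncommutative random variables: one identity of this kind, holding jointly with the remaining terms, kills all cumulants except those indexed by pairings. Crossing pairings may survive, so this does not lead to freeness.

Freeness arises from quantum symmetries. K\"ostler and Speicher \cite{ksp} characterized the sequences which are invariant under the free permutation groups $S_n^+$, and Curran \cite{cur} those which are invariant under the free orthogonal groups $O_n^+$; see also \cite{bcs}. Curran and Speicher \cite{cs} then treated self-adjoint families of infinite matrices. Their main theorem says that invariance under conjugation by every $O_n^+$ is equivalent to an operator-valued, uniform version of the $R$-cyclicity of \cite{nss}. They proved a companion result for the free hyperoctahedral groups $H_n^+$.

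Each of these theorems assumes invariance under an infinite sequence of quantum groups, and we know of two ways in which such a hypothesis has been relaxed. For sequences, Liu \cite{liu} replaced $O_n^+$ by any quantum groups $S_n^+\subset G_n\subset O_n^+$ which are not all hyperoctahedral and not all bistochastic. Freeness is there supplied by $S_n^+$. The topological generation theorems of \cite{bcv}, \cite{chi}, \cite{bcf} recover a free quantum group from a classical subgroup together with a specific large quantum subgroup, such as the free quantum group of lower rank. In this paper we ask which \textit{individual} matrices can take the place of all the $O_n^+$ in the theorem of Curran and Speicher. For square matrices we give a complete answer.

Let $A$ be a nonzero unital C$^*$-algebra and let $u\in M_n(A)$. For positive integers $\mb t=(t_1<\dots<t_n)$, let $u^{\mb t}$ be the infinite matrix which has $(t_a,t_b)$-entry $u_{ab}$ and agrees with the identity elsewhere. Let $X_r=(x^{(r)}_{ij})_{i,j\in\N}$, $1\le r\le s$, be matrices with entries in a noncommutative probability space $(\mc A,\varphi)$. For $U=u^{\mb t}$ put
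\begin{equation*}
(U^*X_rU)_{jj'}=\sum_{i,i'}x^{(r)}_{ii'}\otimes U_{ij}^*U_{i'j'}\in\mc A\otimes A .
\end{equation*}
We call the family \textit{$u$-invariant} if
\begin{equation}\label{eq:inv}
(\varphi\otimes\mathrm{id})\bigl(p(U^*X_1U,\dots,U^*X_sU)\bigr)=\varphi\bigl(p(X_1,\dots,X_s)\bigr)\cdot 1_A
\end{equation}
for every $\mb t$ and every noncommutative polynomial $p$ in the entries. If the family is jointly exchangeable it suffices to check $\mb t=(1,\dots,n)$, but we do not assume this.

The matrix $u$ is \textit{biunitary} if $u$ and $\bar u=(u_{ij}^*)$ are unitary, and \textit{orthogonal} if in addition its entries are self-adjoint. A biunitary matrix will be called \textit{exceptional} if it is of one of the following types:
\begin{itemize}
\item \textit{commutative}: the entries and their adjoints all commute;
\item \textit{twisted}: $u_{ij}$ anticommutes with $u_{i'j'}$ and $u_{i'j'}^*$ when exactly one of $i=i'$, $j=j'$ holds, and commutes with them otherwise;
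\item \textit{monomial}: every entry is a partial isometry;
\item \textit{bistochastic}: every row and every column has sum $1$;
\item \textit{split}: $u_{i1}=0$ for all $i>1$.
\end{itemize}
Our main result is the following. The remaining terminology is recalled in Section \ref{sec:prelim}.

\begin{maintheorem}\label{thm:orth}
Let $u$ be a biunitary matrix which is not exceptional. For a self-adjoint family $X_1,\dots,X_s$ of infinite matrices whose entries generate a W$^*$-probability space $(M,\varphi)$, the following are equivalent:
\begin{enumerate}
\item The family is $u$-invariant.
\item The family is uniformly $R$-cyclic with respect to some $\varphi$-preserving conditional expectation of $M$ onto a unital W$^*$-subalgebra $\mc B$.
\item For some such conditional expectation and every $N$, the upper left $N\times N$ corners of $X_1,\dots,X_s$ are jointly free from $M_N(\mc B)$ with amalgamation over $\mc B$.
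\end{enumerate}
Conversely, let $u$ be any square matrix over a unital C$^*$-algebra. If (1) and (2) are equivalent for every such family, then $u$ is biunitary and not exceptional.
\end{maintheorem}

For instance, one may take
\begin{equation}\label{eq:ex}
u=\frac1{\sqrt2}\begin{pmatrix}g&g\\ h&-h\end{pmatrix},
\end{equation}
where $g,h$ are any two noncommuting self-adjoint unitaries, such as two Pauli matrices. For biunitary $u$, condition \eqref{eq:inv} need only be tested against one faithful state on $A$ (Lemma \ref{lem:scalar}). With Pauli matrices, (1) therefore says that for all $t_1<t_2$ the entries of the $U^*X_rU$ in $(M\otimes M_2(\C),\varphi\otimes\mathrm{tr})$ have the same joint distribution as the entries of the $X_r$.

As in P\'olya's theorem, the symmetry need not even be invertible. If $u$ is an $n\times m$ matrix with $m\le n$, we define $u^{\mb t}$ by the same rule but omit the columns $t_{m+1},\dots,t_n$. We then require \eqref{eq:inv} for polynomials in the entries whose indices are not omitted. When $m=1$, the transformation merges $n$ rows into one row and the corresponding $n$ columns into one column.

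\begin{maintheorem}\label{thm:column}
Let $u$ be a column of self-adjoint elements $u_1,\dots,u_n\in A$ with $\sum_i u_i^2=1$. Assume that
\begin{itemize}
\item[(a)] $\sum_iu_i\neq1$;
\item[(b)] $1-\sum_iu_i^4$ and $1-\sum_{i,j}u_iu_ju_iu_j$ are linearly independent.
\end{itemize}
For a family $X_1,\dots,X_s$ as in Theorem \ref{thm:orth}, the following are equivalent:
\begin{enumerate}
\item The family is $u$-invariant.
\item The family is uniformly $R$-cyclic with respect to some $\varphi$-preserving conditional expectation of $M$ onto a unital W$^*$-subalgebra.
\end{enumerate}
\end{maintheorem}

An example is the first column of \eqref{eq:ex} when $g,h\in M_3(\C)$ are the matrices of two different transpositions. With Pauli matrices this column fails (b), so Theorem \ref{thm:column} does not contain Theorem \ref{thm:orth}. Conditions (a) and (b) are necessary for the underlying algebraic statement, Theorem \ref{thm:columnalg}. We do not claim that they are necessary in the W$^*$ setting.

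In the hyperoctahedral case we obtain a sharp result among orthogonal matrices.

\begin{maintheorem}\label{thm:hyper}
Let $u$ be an orthogonal monomial matrix which is neither split nor bistochastic, and suppose that the projections $u_{ij}^2$ do not all commute. For a family $X_1,\dots,X_s$ as in Theorem \ref{thm:orth}, the following are equivalent:
\begin{enumerate}
\item The family is $u$-invariant.
\item With respect to some $\varphi$-preserving conditional expectation of $M$ onto a unital W$^*$-subalgebra, the family is $R$-cyclic and has a determining series which is invariant under quantum permutations.
\end{enumerate}
For no other orthogonal matrix $u$ are (1) and (2) equivalent for every such family.
\end{maintheorem}

The new content of these theorems is the passage from $u$-invariance to invariance under the full quantum groups, together with its sharpness. For the step from there to $R$-cyclicity we quote \cite{cs}. Our argument exploits the infinitely many indices which $u^{\mb t}$ leaves alone. They allow us first to derive exchangeability, and then to delete blocks from the partitions which occur in the moments. A minimal obstruction is thereby reduced to partitions with at most two blocks, which can be analyzed directly.

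Isolating one block of a cumulant in this way goes back to Lehner \cite{leh}. For easy quantum groups, stability under block removal is known as uniformity; see \cite{bss} and \cite[Section 11]{banbook}. Here it is applied to arbitrary linear combinations of partitions. The maximality conjectures for inclusions such as $S_N\subset S_N^+$, for which see \cite{banlevel}, \cite{mcc}, concern a fixed $N$. They are neither used nor proved here.

Section \ref{sec:prelim} fixes notation and states the results of \cite{cs} that we need. In Section \ref{sec:inv} we prove exchangeability and the reduction to two blocks. Section \ref{sec:orth} contains the equivalence in Theorem \ref{thm:orth} and the proof of Theorem \ref{thm:column}. In Section \ref{sec:exc} we prove the converse in Theorem \ref{thm:orth}, and describe $u$-invariance for all biunitary $u$ which are neither split nor monomial. Theorem \ref{thm:hyper} is proved in Section \ref{sec:hyper}. In Section \ref{sec:concl} we show that invariance of one finite corner is not enough, and mention some remaining questions.

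\section{Notations and Preliminaries}\label{sec:prelim}

We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

\subsection{Free probability}
By a noncommutative probability space $(\mc A,\varphi)$ we mean a unital complex algebra with a unital linear functional. In a W$^*$-probability space $(M,\varphi)$, $M$ is a von Neumann algebra and $\varphi$ is a faithful normal state, possibly nontracial. See \cite{ns}, \cite{sp} for freeness with amalgamation and for the free cumulants $\kappa_E^{(k)}$ of a conditional expectation $E:M\to\mc B$.

A family of matrices is \textit{self-adjoint} if it is closed under $(x_{ij})\mapsto(x_{ji}^*)$. The \textit{moment functions} of a family $X_1,\dots,X_s$ are the functions
\begin{equation*}
(i_1,\dots,i_{2k})\mapsto\varphi\bigl(x^{(r_1)}_{i_1i_2}\cdots x^{(r_k)}_{i_{2k-1}i_{2k}}\bigr)
\end{equation*}
on $\N^{2k}$, for $k\in\N$ and $r_1,\dots,r_k\in[s]$.

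\begin{definition}[\cite{cs}]
The family is \textit{$R$-cyclic} with respect to $E$ if, for all $k$, $r_1,\dots,r_k$ and $b_1,\dots,b_k\in\mc B$, the cumulant
\begin{equation*}
\kappa_E^{(k)}\bigl[x^{(r_1)}_{i_kj_1}b_1,x^{(r_2)}_{i_1j_2}b_2,\dots,x^{(r_k)}_{i_{k-1}j_k}b_k\bigr]
\end{equation*}
vanishes when $\mb i\ne\mb j$. Write $\theta(\mb i)$ for its value when $\mb i=\mb j$. An $R$-cyclic family is \textit{uniformly $R$-cyclic} if each such function $\theta$ is constant. Its \textit{determining series is invariant under quantum permutations} if each $\theta$ satisfies
\begin{equation*}
\sum_{\mb i\in[N]^k}\theta(\mb i)\otimes v_{i_1j_1}\cdots v_{i_kj_k}=\theta(\mb j)\otimes1
\end{equation*}
for all $N$ and $\mb j\in[N]^k$, where $v$ is the fundamental matrix of $S_N^+$.
\end{definition}

\subsection{Partitions}
Let $S$ be a finite totally ordered set. We denote by $\mc P(S)$ the set of its partitions, ordered by refinement, and by $1_S$ the partition with one block. The noncrossing partitions form $NC(S)$. The subsets $NC_2$, $NC_h$, $NC_b$ are defined by requiring all block sizes to be equal to $2$, even, or at most $2$, respectively. When $S=[k]$ we write $NC(k)$, $1_k$, and so on. The only crossing partition of $[4]$ is
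\begin{equation*}
\chi=\{\{1,3\},\{2,4\}\}.
\end{equation*}

For $\mb i\in\N^S$, let $\ker\mb i$ be the partition of $S$ into the level sets of $\mb i$. Put $\delta_\pi(\mb i)=1$ if $\pi\le\ker\mb i$, and $\delta_\pi(\mb i)=0$ otherwise. A function $f:\N^S\to\C$ is \textit{exchangeable} if $f(\mb i)$ depends only on $\ker\mb i$. By M\"obius inversion, it then has a unique expansion
\begin{equation*}
f=\sum_{\pi\in\mc P(S)}c_\pi\delta_\pi .
\end{equation*}
We say that $\pi$ \textit{occurs} in $f$ if $c_\pi\ne0$. For $T\subset S$ and $\rho\in\mc P(S\setminus T)$ we define a function on $\N^T$ by
\begin{equation*}
f_\rho=\sum_{\sigma\in\mc P(T)}c_{\sigma\cup\rho}\,\delta_\sigma .
\end{equation*}
The empty set has one partition, which has no blocks and corresponds to the constant $1$.

\subsection{Free quantum groups}
For $a\in A$ and $\epsilon\in\{1,*\}$, the symbol $a^\epsilon$ stands for $a$ or $a^*$. A square matrix $u$ is biunitary if and only if, for both values of $\epsilon$,
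\begin{equation}\label{eq:biunitary}
\sum_i(u_{ij}^\epsilon)^*u_{ij'}^\epsilon=\delta_{jj'},\qquad \sum_j(u_{ij}^\epsilon)^*u_{i'j}^\epsilon=\delta_{ii'} .
\end{equation}
Projections with sum $1$ are mutually orthogonal. So if $x,y$ are entries in different positions of one row or column of a monomial matrix, then
\begin{equation}\label{eq:mono}
x^*y=xy^*=0 .
\end{equation}

For $q\in\C$, put $\omega_q(i,i')=q$ if $i=i'$ and $\omega_q(i,i')=1$ otherwise, and consider the relations
\begin{equation}\label{eq:q}
\omega_q(i,i')\,u_{ij}^\epsilon u_{i'j'}^\eta=\omega_q(j,j')\,u_{i'j'}^\eta u_{ij}^\epsilon
\end{equation}
for all indices and all $\epsilon,\eta\in\{1,*\}$. For $q=1$ they say that $u$ is commutative, and for $q=-1$ that $u$ is twisted. They pass from $u$ to $U=u^{\mb t}$: if $i\notin\{t_1,\dots,t_n\}$ and $U_{i'j'}\neq0$, then $i'=i$ if and only if $j'=i$. The properties of being biunitary, orthogonal or bistochastic clearly pass to $u^{\mb t}$ as well.

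The algebra $C(O_N^+)$ is the universal C$^*$-algebra generated by the entries of an orthogonal $N\times N$ matrix $v$, called the fundamental matrix. Requiring $v$ to be monomial, bistochastic, or both, gives $C(H_N^+)$, $C(B_N^+)$ and $C(S_N^+)$; see \cite{wang1}, \cite{wang2}, \cite{bbc}, \cite{bsp}. The commutative versions of $O_N^+$ and $B_N^+$ are the groups $O_N$ and $B_N$. Requiring $v$ to be orthogonal and twisted gives the quantum group $O_N^{-1}$ of \cite{bbc}.

For any of these series $G$, a family of $N\times N$ matrices is \textit{$G_N$-invariant} if \eqref{eq:inv} holds with $U=v$. A family of infinite matrices is \textit{$G$-invariant} if its upper left $N\times N$ corners are $G_N$-invariant for all $N$.

\begin{theorem}[{\cite[Theorem 4.4]{cs}}]\label{thm:csmoments}
Let $G$ be $O^+,H^+,B^+$ or $S^+$, and let $D$ be $NC_2,NC_h,NC_b$ or $NC$, respectively. A family of $N\times N$ matrices over a noncommutative probability space is $G_N$-invariant if and only if each of its moment functions on $[N]^{2k}$ is a linear combination of the $\delta_\pi$ with $\pi\in D(2k)$.\qed
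\end{theorem}

The coefficients are unique once $N\ge2k$. Hence the same criterion, on $\N^{2k}$, characterizes $G$-invariant families of infinite matrices.

\begin{theorem}[{\cite[Theorems 1 and 3]{cs}}]\label{thm:cs}
Consider a self-adjoint family of infinite matrices whose entries generate a W$^*$-probability space. Each of the conditions (2) and (3) of Theorem \ref{thm:orth} is equivalent to $O^+$-invariance. Condition (2) of Theorem \ref{thm:hyper} is equivalent to $H^+$-invariance.\qed
\end{theorem}

\section{Invariance under a single matrix}\label{sec:inv}

In this section $u$ is an $n\times m$ matrix over $A$, with $1\le m\le n$. As for square matrices, we call $u$ split if $u_{i1}=0$ for all $i>1$.

A \textit{colored set} is a finite totally ordered set $S$ with a map $\epsilon:S\to\{1,*\}$. Its subsets inherit the order and the colors. If $w$ is a matrix over $A$ and $\mb i,\mb j$ are multi-indices on $S$, we write
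\begin{equation*}
w_{\mb i\mb j}=\prod_{l\in S}w_{i_lj_l}^{\epsilon_l},
\end{equation*}
with the factors in the order of $S$. The colors play no role when $w$ has self-adjoint entries.

\begin{definition}
Let $S$ be a colored set.
\begin{enumerate}
\item Let $w$ have rows indexed by $I$ and columns by $J\subset I$, with finitely many nonzero entries in each column. A function $f:I^S\to\C$ is \textit{fixed by $w$} if
\begin{equation*}
\sum_{\mb i\in I^S}f(\mb i)\,w_{\mb i\mb j}=f(\mb j)\cdot1_A\qquad(\mb j\in J^S).
\end{equation*}
\item A function $f:\N^S\to\C$ is \textit{$u$-invariant} if it is fixed by $u^{\mb t}$ for every $\mb t$.
\end{enumerate}
\end{definition}

Thus a family of matrices is $u$-invariant exactly when all its moment functions are, where $[2k]$ carries the alternating colors $(*,1,\dots,*,1)$.

Given $\mb t$, a subset $T\subset S$, and a multi-index $\mb h$ on $S\setminus T$ with values outside $\{t_1,\dots,t_n\}$, the corresponding \textit{slice} of $f$ is the function
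\begin{equation*}
[n]^T\ni\mb a\mapsto f(t_{\mb a},\mb h),\qquad t_{\mb a}=(t_{a_l})_{l\in T}.
\end{equation*}

\begin{lemma}\label{lem:slice}
A function is $u$-invariant if and only if all its slices are fixed by $u$.
\end{lemma}

\begin{proof}
Let $U=u^{\mb t}$. Every multi-index of columns of $U$ has the form $\mb j=(t_{\mb b},\mb h)$ for unique $T$, $\mb h$ and $\mb b\in[m]^T$. The product $U_{\mb i\mb j}$ vanishes unless $\mb i=(t_{\mb a},\mb h)$ for some $\mb a\in[n]^T$, and it then equals $u_{\mb a\mb b}$.
\end{proof}

\subsection{Exchangeability}
We first show that permutation symmetry is automatic.

\begin{proposition}\label{prop:exch}
Suppose that $\sum_iu_{i1}^*u_{i1}=\sum_iu_{i1}u_{i1}^*=1$ and that $u$ is not split. Then every $u$-invariant function is exchangeable.
\end{proposition}

\begin{proof}
Let $f$ be $u$-invariant. Suppose that the value $b$ does not appear in $\mb i$, and that $\mb i'$ is obtained from $\mb i$ by replacing every occurrence of a value $a$ by $b$. Any two multi-indices with the same kernel are joined by a chain of such replacements, so it suffices to show that $f(\mb i)=f(\mb i')$. We use induction on the size of $T=\{l:i_l=a\}$, the case $T=\emptyset$ being trivial.

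Let $\mb h$ be the restriction of $\mb i$ to $S\setminus T$. Choose $t_2<\dots<t_n$ larger than $a$, $b$ and all values of $\mb h$. Let $g$ and $g'$ be the slices of $f$ at $(T,\mb h)$ for the tuples $(a,t_2,\dots,t_n)$ and $(b,t_2,\dots,t_n)$. By the induction hypothesis, $g$ and $g'$ agree except possibly at $\mb 1=(1,\dots,1)$, where their difference is $\lambda=f(\mb i)-f(\mb i')$. Since $g-g'$ is fixed by $u$, we get $\lambda u_{\mb 1\mb 1}=\lambda\cdot1_A$.

If $\lambda\ne0$, then a nonempty product of the contractions $u_{11},u_{11}^*$ equals $1$. Its last factor $y$ satisfies $y^*y\ge1$. One of the two sums in the statement then forces $u_{i1}=0$ for $i>1$, a contradiction.
\end{proof}

\subsection{Removing blocks}
The next three results need no assumption on $u$.

\begin{lemma}\label{lem:remove}
An exchangeable function $f$ on $\N^S$ is $u$-invariant if and only if, for all $T\subset S$ and $\rho\in\mc P(S\setminus T)$, the restriction of $f_\rho$ to $[n]^T$ is fixed by $u$. In that case each $f_\rho$ is itself $u$-invariant.
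\end{lemma}

\begin{proof}
The multi-indices $t_{\mb a}$ and $\mb h$ have no value in common. So $\delta_\pi(t_{\mb a},\mb h)$ vanishes unless $\pi=\sigma\cup\rho$ with $\sigma\in\mc P(T)$ and $\rho\in\mc P(S\setminus T)$, and it then equals $\delta_\sigma(\mb a)\delta_\rho(\mb h)$. The slice of $f$ at $(T,\mb h)$ is therefore the restriction to $[n]^T$ of
\begin{equation*}
\sum_{\rho\le\ker\mb h}f_\rho .
\end{equation*}
Every partition of $S\setminus T$ is the kernel of some $\mb h$, so the first assertion follows from Lemma \ref{lem:slice} and M\"obius inversion. The second follows from the first, because $(f_\rho)_{\rho'}=f_{\rho\cup\rho'}$.
\end{proof}

\begin{definition}
A nonempty colored set $V$ is \textit{admissible} for $u$ if the function $\delta_{1_V}$ on $[n]^V$ is fixed by $u$. Let $\mc P_u(S)$ be the set of partitions of $S$ all of whose blocks are admissible, and let $NC_u(S)=\mc P_u(S)\cap NC(S)$.
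\end{definition}

\begin{lemma}\label{lem:nc}
If $\pi\in NC_u(S)$, then $\delta_\pi$ is $u$-invariant.
\end{lemma}

\begin{proof}
Each $(\delta_\pi)_\rho$ is either $0$ or $\delta_\sigma$ with $\sigma\in NC_u(T)$. By Lemma \ref{lem:remove}, it suffices to show that such a $\delta_\sigma$ is fixed by $u$ on $[n]^T$. If $T\neq\emptyset$, some block $V$ of $\sigma$ is an interval. In $\sum_{\mb i}\delta_\sigma(\mb i)u_{\mb i\mb j}$, summing over the common index on $V$ replaces the factors belonging to $V$ by the scalar $\delta_{1_V}(\mb j|_V)$. The claim follows by induction on the number of blocks.
\end{proof}

The following reduction is the basis of all three main theorems.

\begin{theorem}\label{thm:reduce}
Suppose that, on some colored set $S$, there is an exchangeable $u$-invariant function outside the span of $\{\delta_\pi:\pi\in NC_u(S)\}$. Then, for a possibly different colored set $S$, $u$ fixes a function on $[n]^S$ of the form
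\begin{equation}\label{eq:two}
c\,\delta_{1_S}+\sum_{\pi\in\Pi}c_\pi\delta_\pi ,
\end{equation}
where $\Pi\neq\emptyset$, each $c_\pi$ is nonzero, and each $\pi\in\Pi$ consists of exactly two admissible blocks which cross.
\end{theorem}

\begin{proof}
Choose such a function $f$ with $|S|$ minimal; clearly $S\ne\emptyset$. By Lemma \ref{lem:nc} we may subtract terms and assume that $f\ne0$ and that no element of $NC_u(S)$ occurs in $f$.

Let $\pi\ne1_S$ occur in $f$, and let $W$ be any block of $\pi$. Then $\pi\setminus\{W\}$ occurs in $f_{\{W\}}$, which is $u$-invariant by Lemma \ref{lem:remove}. By minimality, $\pi\setminus\{W\}\in NC_u(S\setminus W)$. Since $\pi$ has at least two blocks and $W$ is arbitrary, all blocks of $\pi$ are admissible. As $\pi\notin NC_u(S)$, two of them cross. There is no third block, for its removal would leave that crossing in place.

Finally, if only $1_S$ occurred in $f$, then $S$ would be admissible and $1_S$ would belong to $NC_u(S)$. So $f$ has the form \eqref{eq:two}, and its restriction to $[n]^S$ is fixed by $u$.
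\end{proof}

\subsection{Biunitary matrices}
Now let $u$ be biunitary. Applying \eqref{eq:biunitary} repeatedly, from the innermost factors outwards, shows that the matrix $(u_{\mb i\mb j})_{\mb i,\mb j\in[n]^S}$ is biunitary for every colored set $S$. We record two standard consequences. The first is Frobenius reciprocity.

\begin{lemma}\label{lem:frob}
Let $u$ be biunitary and let $f:[n]^S\to\C$ be fixed by $u$.
\begin{enumerate}
\item If $S'$ is an initial segment of $S$ and $S''=S\setminus S'$, then for $\mb a\in[n]^{S'}$ and $\mb j\in[n]^{S''}$,
\begin{equation*}
\sum_{\mb i\in[n]^{S''}}f(\mb a,\mb i)\,u_{\mb i\mb j}=\sum_{\mb b\in[n]^{S'}}f(\mb b,\mb j)\,(u_{\mb a\mb b})^* .
\end{equation*}
\item The function $f$ remains fixed when the first element of $S$ is moved, with its color, to the end.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), multiply the identity $\sum_{\mb a',\mb i}f(\mb a',\mb i)u_{\mb a'\mb b}u_{\mb i\mb j}=f(\mb b,\mb j)$ on the left by $(u_{\mb a\mb b})^*$ and sum over $\mb b$. For (2), apply (1) with $S'$ consisting of one element, of color $\epsilon$. Then multiply on the right by $u_{ab'}^\epsilon$ and sum over $a$, to get $\sum_{a,\mb i}f(a,\mb i)u_{\mb i\mb j}u_{ab'}^\epsilon=f(b',\mb j)$.
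\end{proof}

\begin{lemma}\label{lem:scalar}
Let $u$ be biunitary and let $\psi$ be a faithful state on $A$. A family is $u$-invariant if and only if, for every $U=u^{\mb t}$, the joint distribution of the entries of the $U^*X_rU$ under $\varphi\otimes\psi$ is that of the entries of the $X_r$ under $\varphi$.
\end{lemma}

\begin{proof}
Only sufficiency needs proof. Let $f$ be a moment function and let $N\ge t_n$. For $\mb j\in[N]^{2k}$ put $F_{\mb j}=\sum_{\mb i\in[N]^{2k}}f(\mb i)U_{\mb i\mb j}$. By assumption $\psi(F_{\mb j})=f(\mb j)$, and by unitarity $\sum_{\mb j}F_{\mb j}F_{\mb j}^*=\sum_{\mb j}|f(\mb j)|^2$. Therefore
\begin{equation*}
\sum_{\mb j}\psi\bigl((F_{\mb j}-f(\mb j))(F_{\mb j}-f(\mb j))^*\bigr)=0,
\end{equation*}
and so $F_{\mb j}=f(\mb j)\cdot 1_A$.
\end{proof}

\section{The free orthogonal case}\label{sec:orth}

We begin with the easier direction, which is purely algebraic.

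\begin{proposition}\label{prop:easy}
An $O^+$-invariant family of infinite matrices over a noncommutative probability space is $u$-invariant for every biunitary $u$.
\end{proposition}

\begin{proof}
Each block of a noncrossing pairing of $[2k]$ contains one odd and one even number, and hence one element of each color. Such a block is admissible by \eqref{eq:biunitary}. Now apply Theorem \ref{thm:csmoments} and Lemma \ref{lem:nc}.
\end{proof}

To use Theorem \ref{thm:reduce} in the other direction, we must know the admissible blocks. For orthogonal matrices, compare \cite[Propositions 3.4 and 3.5]{liu}.

\begin{lemma}\label{lem:blocks}
Let $u$ be biunitary.
\begin{enumerate}
\item Suppose there are $\epsilon,\eta$ such that $u_{ij}^\epsilon u_{ij'}^\eta=0$ for all $i$ and all $j\ne j'$. Then $u$ is monomial.
\item A singleton is admissible if and only if $u$ is bistochastic.
\item A pair with different colors is admissible. A pair with equal colors is admissible if and only if $u$ is orthogonal.
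\item If some set with at least three elements is admissible, then $u$ is monomial.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), fix $i$ and put $P_j=(u_{ij}^\epsilon)^*u_{ij}^\epsilon$ and $Q_j=u_{ij}^\eta(u_{ij}^\eta)^*$. Then $\sum_jP_j=\sum_jQ_j=1$, and $P_jQ_{j'}=0$ for $j\ne j'$. Hence $P_j=P_jQ_j=Q_j$, so $P_j$ is a projection and $u_{ij}$ is a partial isometry.

Now let $[k]$, with colors $\epsilon_1,\dots,\epsilon_k$, be admissible, and apply Lemma \ref{lem:frob}(1) to $\delta_{1_k}$ with $S'=\{1\}$. For $k=1$, admissibility says that the column sums are $1$, and the lemma gives the row sums. For $k\ge2$ it gives
\begin{equation*}
u_{aj_2}^{\epsilon_2}\cdots u_{aj_k}^{\epsilon_k}=\begin{cases}(u_{aj_2}^{\epsilon_1})^*,&j_2=\dots=j_k,\\ 0,&\text{otherwise.}\end{cases}
\end{equation*}
If $k=2$ and $\epsilon_1=\epsilon_2$, this says that the entries are self-adjoint. The other assertions in (2) and (3) are immediate.

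If $k\ge3$, take $j_2\ne j_3$, multiply on the right by the adjoint of the product of the last $k-3$ factors, and sum over $j_4,\dots,j_k$. This gives $u_{aj_2}^{\epsilon_2}u_{aj_3}^{\epsilon_3}=0$, so (4) follows from (1).
\end{proof}

\begin{theorem}\label{thm:free}
Let $u$ be a biunitary matrix which is not split, monomial, commutative or twisted. For every colored set $S$, the $u$-invariant functions on $\N^S$ are the linear combinations of the $\delta_\pi$ with $\pi\in NC_u(S)$.
\end{theorem}

\begin{proof}
Suppose not. By Proposition \ref{prop:exch}, Lemma \ref{lem:nc} and Theorem \ref{thm:reduce}, $u$ fixes a function of the form \eqref{eq:two}. Admissible blocks have at most two elements by Lemma \ref{lem:blocks}, while crossing blocks have at least two. So $S=[4]$ and $\Pi=\{\chi\}$. After scaling, the function is
\begin{equation*}
f(\mb i)=\delta_\chi(\mb i)+(q-1)\delta_{1_4}(\mb i)=\omega_q(i_1,i_2)\,\delta_{i_1i_3}\delta_{i_2i_4}
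\end{equation*}
for some $q\in\C$.

We may assume that $\epsilon_1\ne\epsilon_3$ and $\epsilon_2\ne\epsilon_4$. Indeed, this follows from Lemma \ref{lem:blocks}(3) if $u$ is not orthogonal, and otherwise we may choose the colors freely. Lemma \ref{lem:frob}(1) with $S'=\{1,2\}$ gives
\begin{equation*}
\omega_q(i,i')\,u_{ij}^{\epsilon_3}u_{i'j'}^{\epsilon_4}=\omega_q(j,j')\,\bigl(u_{ij}^{\epsilon_1}u_{i'j'}^{\epsilon_2}\bigr)^*=\omega_q(j,j')\,u_{i'j'}^{\epsilon_4}u_{ij}^{\epsilon_3}.
\end{equation*}
The function $f$ is unchanged by cyclic rotation of its arguments, and under the four rotations the last two colors take all four possible values. By Lemma \ref{lem:frob}(2), all the relations \eqref{eq:q} hold.

Since $u$ is neither commutative nor twisted, $q^2\ne1$. For $j\ne j'$ we have $q\,u_{ij}u_{ij'}=u_{ij'}u_{ij}$, and also the same relation with $j,j'$ exchanged. Hence $(q^2-1)u_{ij}u_{ij'}=0$. By Lemma \ref{lem:blocks}(1), $u$ is monomial, a contradiction.
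\end{proof}

\begin{proof}[Proof of the equivalence in Theorem \ref{thm:orth}]
Since $u$ is neither bistochastic nor monomial, every admissible block is a pair. By Theorem \ref{thm:free}, the moment functions of a $u$-invariant family are linear combinations of the $\delta_\pi$ with $\pi\in NC_2(2k)$. The family is then $O^+$-invariant by Theorem \ref{thm:csmoments}. Together with Proposition \ref{prop:easy}, this shows that (1) is equivalent to $O^+$-invariance, over any noncommutative probability space. The equivalence with (2) and (3) follows from Theorem \ref{thm:cs}.
\end{proof}

\subsection{A single column}
Lemma \ref{lem:frob} is not available for a column, but the reduction to two blocks still applies.

\begin{theorem}\label{thm:columnalg}
Let $u$ be a column of self-adjoint elements $u_1,\dots,u_n$ with $\sum_iu_i^2=1$. The following are equivalent:
\begin{enumerate}
\item Conditions (a) and (b) of Theorem \ref{thm:column} hold.
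\item For every $S$, the $u$-invariant functions on $\N^S$ are the linear combinations of the $\delta_\pi$ with $\pi\in NC_2(S)$.
\item For families of infinite matrices over arbitrary noncommutative probability spaces, $u$-invariance is equivalent to $O^+$-invariance.
\end{enumerate}
\end{theorem}

\begin{proof}
A set with $k$ elements is admissible if and only if $\sum_iu_i^k=1$. In particular, pairs are admissible. The function $c\delta_{1_4}+c'\delta_\chi$ on $[n]^4$ is fixed by $u$ if and only if
\begin{equation}\label{eq:quartic}
c\Bigl(1-\sum_iu_i^4\Bigr)+c'\Bigl(1-\sum_{i,j}u_iu_ju_iu_j\Bigr)=0 .
\end{equation}

Assume (1). By (b) we have $\sum_iu_i^4\ne1$, so $u$ is not split and Proposition \ref{prop:exch} applies. By (a), singletons are not admissible. Suppose that $\sum_iu_i^k=1$ for some $k\ge3$. Since $u_i^k\le u_i^2$, we get $u_i^k=u_i^2$ for each $i$. The spectrum of $u_i$ then lies in $\{0,\pm1\}$, which gives $\sum_iu_i^4=1$, a contradiction. Thus the admissible blocks are exactly the pairs, and $NC_u(S)=NC_2(S)$. If (2) failed, Theorem \ref{thm:reduce} would give \eqref{eq:quartic} with $c'\ne0$, contrary to (b).

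By Theorem \ref{thm:csmoments}, (2) implies (3).

Suppose that (1) fails. If (a) fails, let $f$ be the constant function $1$ on $\N^4$, which is $u$-invariant by Lemma \ref{lem:nc}. If (b) fails, let $f=c\delta_{1_4}+c'\delta_\chi$ for a nonzero solution $(c,c')$ of \eqref{eq:quartic}. This is $u$-invariant by Lemma \ref{lem:remove}, because each nonzero $f_\rho$ is $f$ itself, a multiple of $\delta_{1_V}$ for a pair $V$, or a function of no variables. In both cases $f$ lies outside the span of the noncrossing pairings.

Define a unital functional on the free algebra $\C\langle x_{ij}:i,j\in\N\rangle$ by $\varphi(x_{i_1i_2}x_{i_3i_4})=f(\mb i)$, and by $\varphi=0$ on all other nonconstant monomials. The matrix $(x_{ij})$ is $u$-invariant but not $O^+$-invariant, so (3) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:column}]
Combine Theorems \ref{thm:columnalg} and \ref{thm:cs}.
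\end{proof}

\section{The exceptional cases}\label{sec:exc}

We now construct, for each exceptional $u$, a $u$-invariant matrix which is not $O^+$-invariant. Each example is a single self-adjoint matrix over a tracial W$^*$-probability space, which we take to be generated by its entries. The assertions about invariance under free quantum groups are read off from Theorem \ref{thm:csmoments}. Throughout, $(\xi_i)_{i\in\N}$ is a free sequence of standard semicircular variables.

\begin{example}\label{ex:split}
Let $x_{ij}=\delta_{i1}\delta_{j1}$. If $u$ is biunitary and split, then by \eqref{eq:biunitary} $u_{11}$ is unitary and the rest of the first row vanishes. The same then holds for every $U=u^{\mb t}$, so $U^*XU=X$ and $X$ is $u$-invariant. Its moment functions are not exchangeable, so $X$ is neither $O^+$- nor $H^+$-invariant.
\end{example}

\begin{example}\label{ex:bist}
Let $x_{ij}=1$. If $u$ is bistochastic, then $U^*XU=X$ for every $U=u^{\mb t}$. The partition into singletons occurs in the moment functions, so $X$ is neither $O^+$- nor $H^+$-invariant.
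\end{example}

\begin{example}\label{ex:mono}
Let $x_{ij}=\delta_{ij}\xi_i$. Its moment function on $\N^{2k}$ is $\sum_{\pi\in NC_2(k)}\delta_{\hat\pi}$, where $\hat\pi\in NC(2k)$ is obtained by replacing each point $l$ by the two points $2l-1,2l$. So $X$ is $H^+$-invariant but not $O^+$-invariant. Every block of $\hat\pi$ has colors $(*,1,*,1)$. If $u$ is monomial, then \eqref{eq:mono} gives
\begin{equation*}
\sum_iu_{ij_1}^*u_{ij_2}u_{ij_3}^*u_{ij_4}=\delta_{1_4}(\mb j)\sum_iu_{ij_1}^*u_{ij_1}=\delta_{1_4}(\mb j).
\end{equation*}
These blocks are thus admissible, and $X$ is $u$-invariant by Lemma \ref{lem:nc}.
\end{example}

For the two remaining types we use the following observation.

\begin{lemma}\label{lem:bern}
Suppose that the diagonal entries of $X$ are commuting, classically independent projections of expectation $1/2$. Then $X$ is neither $O^+$- nor $H^+$-invariant.
\end{lemma}

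\begin{proof}
For $\pi\in NC(8)$, the function $\mb i\mapsto\delta_\pi(i_1,i_1,\dots,i_4,i_4)$ equals $\delta_\sigma$ for some $\sigma\in\mc P(4)$. We have $\sigma\ne\chi$, since otherwise one block of $\pi$ would meet $\{1,2\}$ and $\{5,6\}$, and a different one would meet $\{3,4\}$ and $\{7,8\}$. So for an invariant matrix, $\chi$ does not occur in $\mb i\mapsto\varphi(x_{i_1i_1}\cdots x_{i_4i_4})$. But by the classical moment-cumulant formula its coefficient is the square of the variance, namely $1/16$.
\end{proof}

For $q=1$ the next example is the canonical anticommutation algebra. For $q=-1$ it is a variant of the action of $O_N^{-1}$ on the hypercube, found in \cite{bbc}.

\begin{example}\label{ex:car}
Let $q=\pm1$ and let $u$ be a biunitary matrix satisfying \eqref{eq:q}. In the tracial infinite tensor product of copies of $M_2(\C)$, put
\begin{equation*}
a_i=\begin{pmatrix}1&0\\0&-q\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\0&0\end{pmatrix}\otimes1\otimes\cdots,\qquad x_{ij}=a_i^*a_j .
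\end{equation*}
By Lemma \ref{lem:bern}, $X$ is not $O^+$-invariant. We claim that it is $u$-invariant.

It suffices to check \eqref{eq:inv} in each irreducible representation of the C$^*$-algebra generated by the $u_{ij}$. The elements $u_{ij}^\epsilon$ pairwise commute or anticommute, so their squares are central and act as scalars. The image is thus spanned by finitely many monomials. We may therefore assume that $A=M_d(\C)$.

The $a_i$ satisfy
\begin{equation}\label{eq:car}
a_i^\epsilon a_{i'}^\eta+q\,\omega_q(i,i')\,a_{i'}^\eta a_i^\epsilon=\delta_{ii'}(1-\delta_{\epsilon\eta}).
\end{equation}
The universal unital $*$-algebra on $N$ generators with these relations is $M_{2^N}(\C)$. Indeed, it is spanned by $4^N$ ordered monomials, and $a_1,\dots,a_N$ generate $M_{2^N}(\C)$. Let $U=u^{\mb t}$ and $b_j=\sum_ia_i\otimes U_{ij}$. By \eqref{eq:q} and \eqref{eq:biunitary} for $U$,
\begin{align*}
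b_j^\epsilon b_{j'}^\eta+q\,\omega_q(j,j')\,b_{j'}^\eta b_j^\epsilon&=\sum_{i,i'}\bigl(a_i^\epsilon a_{i'}^\eta+q\,\omega_q(i,i')\,a_{i'}^\eta a_i^\epsilon\bigr)\otimes U_{ij}^\epsilon U_{i'j'}^\eta\\
&=\delta_{jj'}(1-\delta_{\epsilon\eta}).
\end{align*}
So the $b_j$ also satisfy \eqref{eq:car}. As $M_{2^N}(\C)$ has only one tracial state, the $*$-distribution of $(b_j)$ under $\varphi\otimes\mathrm{tr}$ is that of $(a_j)$. Since $(U^*XU)_{jj'}=b_j^*b_{j'}$, the claim follows from Lemma \ref{lem:scalar}.
\end{example}

\begin{proof}[Proof of the converse in Theorem \ref{thm:orth}]
By Theorem \ref{thm:cs}, the hypothesis is that $u$-invariance and $O^+$-invariance agree for the families in question.

Let $x_{ij}=\xi_i\xi_j-\delta_{ij}$. Its moment function on $\N^{2k}$ is the sum of the $\delta_\pi$ over those $\pi\in NC_2(2k)$ which have no block $\{2l-1,2l\}$. So $X$ is $O^+$-invariant, and hence $u$-invariant. In particular the function $\delta_{i_1i_4}\delta_{i_2i_3}$, with colors $(*,1,*,1)$, is $u$-invariant. Removing either block by Lemma \ref{lem:remove}, we find
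\begin{equation*}
\sum_iu_{ij}^*u_{ij'}=\delta_{jj'}=\sum_iu_{ij}u_{ij'}^* .
\end{equation*}
Thus $u$ and $\bar u$ are isometries. The diagonal entries of the projection $1-uu^*$ have sum $n-\sum_{i,j}u_{ij}u_{ij}^*=0$, so $u$ is unitary. The same argument applies to $\bar u$, so $u$ is biunitary. By Examples \ref{ex:split}, \ref{ex:bist}, \ref{ex:mono} and \ref{ex:car}, it is not exceptional.
\end{proof}

\subsection{Matrices which are not monomial}
Outside the split and monomial cases, the meaning of $u$-invariance depends on only four properties of $u$.

\begin{theorem}\label{thm:class}
Let $u$ be a biunitary matrix which is neither split nor monomial. Let $v$ be a biunitary matrix, of any size, having each of the properties ``orthogonal'', ``bistochastic'', ``commutative'' and ``twisted'' which $u$ has. Then every $u$-invariant function is $v$-invariant.
\end{theorem}

\begin{proof}
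By Lemma \ref{lem:blocks} we have $\mc P_u(S)\subset\mc P_v(S)$. If $u$ is neither commutative nor twisted, the result follows from Theorem \ref{thm:free} and Lemma \ref{lem:nc}. So assume that $u$ and $v$ satisfy \eqref{eq:q} with the same $q=\pm1$. All $u$-invariant functions are exchangeable by Proposition \ref{prop:exch}.

We first show, by induction on $|S|$, that some element of $\mc P_u(S)$ occurs in each nonzero $u$-invariant function $f$. This is clear if $S=\emptyset$ or if only $1_S$ occurs in $f$. Otherwise $f_{\{W\}}\ne0$ for some nonempty $W\subsetneq S$. By induction, some $\sigma\in\mc P_u(S\setminus W)$ occurs in $f_{\{W\}}$. Let $V$ be a block of $\sigma$. Then $V$ is admissible and $f_{\{V\}}\ne0$. By induction again, some $\tau\in\mc P_u(S\setminus V)$ occurs in $f_{\{V\}}$, and $\tau\cup\{V\}$ is the required partition. It follows that the space of $u$-invariant functions has dimension at most $|\mc P_u(S)|$.

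Now let $\pi\in\mc P_u(S)$. Reorder $S$ so that the blocks of $\pi$ become intervals, keeping the colors and the order within each block. For the new order, $\delta_\pi$ is both $u$- and $v$-invariant by Lemma \ref{lem:nc}. Suppose that a function $g$ is invariant for an order in which $l,l'$ are adjacent. By \eqref{eq:q} for $u^{\mb t}$ and $v^{\mb t}$, the function $\omega_q(i_l,i_{l'})g(\mb i)$ is then invariant for the order in which $l,l'$ are exchanged. Restoring the original order by such exchanges, we obtain a $u$- and $v$-invariant function $g_\pi$ with $|g_\pi|=\delta_\pi$.

The $g_\pi$ are linearly independent. To see this, evaluate a nontrivial combination at a multi-index whose kernel is minimal among the partitions with nonzero coefficient. By the dimension bound, the $g_\pi$ span all $u$-invariant functions.
\end{proof}

\begin{remark}
Let $u$ be orthogonal, and neither split nor monomial. If $u$ is twisted, it is not commutative, by Lemma \ref{lem:blocks}(1). Nor is it bistochastic, since $u_{ij}$ would then anticommute with $1-u_{ij}$ and so be a projection. Hence the properties of $u$ listed in Theorem \ref{thm:class} are the defining relations of one series $G$ among
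\begin{equation*}
O^+,\quad B^+,\quad O,\quad B,\quad O^{-1}.
\end{equation*}
A family is $u$-invariant if and only if it is $G$-invariant. In one direction, apply the theorem to the fundamental matrices of the $G_N$. In the other, observe that every sufficiently large corner of $u^{\mb t}$ satisfies the defining relations of $G$.
\end{remark}

\section{The free hyperoctahedral case}\label{sec:hyper}

In this section $u$ is orthogonal, so we disregard colors. If $u$ is also monomial, then by \eqref{eq:mono},
\begin{equation*}
\sum_iu_{ij_1}\cdots u_{ij_k}=\delta_{1_k}(\mb j)\sum_iu_{ij_1}^k .
\end{equation*}
The last sum is $1$ for even $k$, and is a column sum of $u$ for odd $k$. So all blocks are admissible if $u$ is bistochastic, and otherwise exactly those of even size are. The two blocks in Theorem \ref{thm:reduce} can now be arbitrarily large. We deal with them by means of the following lemma.

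\begin{lemma}\label{lem:word}
Let $x,y$ be self-adjoint partial isometries such that
\begin{equation*}
x^{d_1}y^{d_2}\cdots x^{d_{2p-1}}y^{d_{2p}}=x^2y^2
\end{equation*}
for some $p\ge2$ and $d_1,\dots,d_{2p}\ge1$. Then $x^2$ and $y^2$ commute.
\end{lemma}

\begin{proof}
Put $P=x^2$, $Q=y^2$, $x'=x^{d_{2p-1}}$, $y'=y^{d_{2p}}$ and $z=x'y'$. Then $x'^2=P$, $y'^2=Q$ and $y'Q=Qy'=y'$. Since $p\ge2$, the hypothesis gives $PQ=wQz$ for a contraction $w$. Hence
\begin{equation*}
QPQ\le z^*Qz\le z^*z=y'Py' .
\end{equation*}
Multiplying the outer terms by $y'$ on both sides gives $y'Py'\le QPQ$, so equality holds throughout. Thus $(1-Q)z=0$, and multiplying on the right by $y'$ gives $(1-Q)x'Q=0$. Since $x'$ is self-adjoint, it commutes with $Q$, and so does its square $P$.
\end{proof}

\begin{theorem}\label{thm:monomial}
Let $u$ be an orthogonal monomial matrix which is not split, and suppose that the $u_{ij}^2$ do not all commute. Then the space of $u$-invariant functions on $\N^k$ is spanned by the $\delta_\pi$ with $\pi\in NC(k)$ if $u$ is bistochastic, and by the $\delta_\pi$ with $\pi\in NC_h(k)$ otherwise.
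\end{theorem}

\begin{proof}
Suppose not. By Proposition \ref{prop:exch}, Lemma \ref{lem:nc} and Theorem \ref{thm:reduce}, $u$ fixes a function of the form \eqref{eq:two}, say with $S=[k]$. As a disjoint union of two admissible sets, $S$ is admissible. So $u$ also fixes $\sum_{\sigma\in\Pi}c_\sigma\delta_\sigma$.

For a partition $\sigma$ with two blocks, let $C(\sigma)$ be the set of $l\in[k]$ such that $l$ and $l+1$, taken modulo $k$, lie in different blocks. This set determines $\sigma$. Choose $\pi\in\Pi$ with $|C(\pi)|$ minimal. By Lemma \ref{lem:frob}(2) we may rotate $S$ and assume that $k\in C(\pi)$. Then $[k]$ is a union of intervals of lengths $d_1,\dots,d_{2p}$, which belong alternately to the two blocks $V\ni1$ and $W\ni k$ of $\pi$. Since $\pi$ is crossing, $p\ge2$.

Fix $b,b'\in[n]$, and let $\mb j$ equal $b$ on $V$ and $b'$ on $W$. Let $\sigma\in\Pi\setminus\{\pi\}$. By minimality there is some $l\in C(\sigma)\setminus C(\pi)$. Then $l<k$ and $j_l=j_{l+1}$. If $\mb i$ is not constant and $\delta_\sigma(\mb i)=1$, then $i_l\ne i_{l+1}$, so $u_{\mb i\mb j}=0$ by \eqref{eq:mono}. Therefore
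\begin{equation*}
\sum_{\mb i}\delta_\sigma(\mb i)u_{\mb i\mb j}=\sum_{\mb i}\delta_{1_k}(\mb i)u_{\mb i\mb j}=\delta_{1_k}(\mb j)=\delta_\sigma(\mb j).
\end{equation*}
So for this $\mb j$, all terms with $\sigma\ne\pi$ cancel from the equation which says that $\sum_\sigma c_\sigma\delta_\sigma$ is fixed. What remains is
\begin{equation*}
\sum_{a,a'\in[n]}u_{ab}^{d_1}u_{a'b'}^{d_2}\cdots u_{ab}^{d_{2p-1}}u_{a'b'}^{d_{2p}}=1 .
\end{equation*}

Now fix $a,a'$, and multiply on the left by $u_{ab}^2$ and on the right by $u_{a'b'}^2$. By \eqref{eq:mono} only one term survives, and we obtain the hypothesis of Lemma \ref{lem:word} with $x=u_{ab}$ and $y=u_{a'b'}$. Since $a,a',b,b'$ were arbitrary, all the $u_{ij}^2$ commute, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
By Theorems \ref{thm:monomial} and \ref{thm:csmoments}, $u$-invariance is equivalent to $H^+$-invariance. By Theorem \ref{thm:cs}, this is equivalent to (2).

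Conversely, let $u$ be an orthogonal matrix for which $u$-invariance and $H^+$-invariance agree on the families in question. By Examples \ref{ex:split} and \ref{ex:bist}, $u$ is neither split nor bistochastic. The matrix of Example \ref{ex:mono} is $H^+$-invariant and has $\delta_{1_4}$ as a moment function. So $[4]$ is admissible, and $u$ is monomial by Lemma \ref{lem:blocks}(4).

Suppose that the $u_{ij}^2$ commute. Let $x_{ij}=\delta_{ij}p_i$, where the $p_i$ are commuting independent projections of expectation $1/2$. For $U=u^{\mb t}$ we have
\begin{equation*}
(U^*XU)_{jj'}=\delta_{jj'}\sum_ip_i\otimes U_{ij}^2 .
\end{equation*}
Every character of the commutative C$^*$-algebra generated by the $u_{ij}^2$ sends $(U_{ij}^2)$ to a permutation matrix. Since $(p_i)$ is exchangeable, $X$ is $u$-invariant. By Lemma \ref{lem:bern} it is not $H^+$-invariant, a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

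The definition of $u$-invariance involves the joint distribution of the whole matrix, including the rows and columns which are not mixed. One might hope to examine only a fixed finite corner. This is impossible, even if one assumes exchangeability and uses all of $O_n^+$.

\begin{proposition}
For every $n\ge2$ there is a self-adjoint, jointly exchangeable infinite matrix over a tracial W$^*$-probability space which is not $O^+$-invariant, although its upper left $n\times n$ corner is $O_n^+$-invariant.
\end{proposition}

\begin{proof}
Let $F$ be the free group on $(\gamma_i)_{i\in\N}$. For $I\subset\N$ with $|I|=n$, let $r_I$ be the endomorphism of $F$ which fixes $\gamma_i$ for $i\in I$ and kills the other generators. Let $g_i$ be the image of $\gamma_i$ in $\Gamma=F/\bigcap_I\ker r_I$. Any $n$ of the $g_i$ generate a free group freely, and permutations of the $g_i$ extend to automorphisms of $\Gamma$. The iterated commutator of $g_1^2,\dots,g_{n+1}^2$ is trivial, because each $r_I$ kills one of $\gamma_1,\dots,\gamma_{n+1}$.

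Choose an odd Borel function $h$ on the unit circle which maps the open upper half circle bijectively onto $(0,2)$ and carries Haar measure to the standard semicircle law. In the group von Neumann algebra of $\Gamma$, put $x_{ij}=h(g_i)h(g_j)$. This matrix is self-adjoint and jointly exchangeable. Its $n\times n$ corner has the distribution of $(\xi_i\xi_j)_{i,j\le n}$, and so is $O_n^+$-invariant.

Suppose that $X$ were $O^+$-invariant. The $\delta_\pi$ with $\pi\in NC_2(2k)$ are linearly independent already on $[2]^{2k}$ \cite{ban96}. By Theorem \ref{thm:csmoments}, $X$ would therefore have the same distribution as $(\xi_i\xi_j)_{i,j\in\N}$. In particular the $x_{ii}$ would be free. But $g_i^2$ is a Borel function of $x_{ii}=h(g_i)^2$. So the $g_i^2$ would be free Haar unitaries, which contradicts the commutator relation.
\end{proof}

Nor is it enough, without exchangeability, to let $u$ act on consecutive indices. Place \eqref{eq:ex} in rows and columns $1,3$ of the $3\times3$ identity matrix. The result is not exceptional, but all its consecutive placements preserve the matrix $x_{ij}=(-1)^i\delta_{ij}$.

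Theorems \ref{thm:free}, \ref{thm:columnalg} and \ref{thm:monomial} concern arbitrary functions on $\N^k$, so they apply equally to the moments of sequences and of arrays of any dimension. For instance, let $u$ be a non-exceptional orthogonal matrix, or a column as in Theorem \ref{thm:column}. A sequence of self-adjoint variables then has $u$-invariant moments if and only if it is quantum rotatable in the sense of \cite{cur}. In contrast with \cite{liu}, invariance under quantum permutations is part of the conclusion.

We leave two questions open. The first is to decide which columns characterize uniform $R$-cyclicity in W$^*$-probability spaces. The functionals constructed in the proof of Theorem \ref{thm:columnalg} are not positive, so condition (b) may admit some weakening there. The second is to extend the sharp statement in Theorem \ref{thm:hyper} to monomial matrices whose entries are not self-adjoint.

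\end{document}
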